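\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\F}{{\rm F}}
\newcommand{\T}{^{\top}}
\newcommand{\nt}{n_{\rm tot}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{LoRA-Stack: One Cross-Layer Gradient Suffices for Fine-Tuning\\ Deep Networks, Where the One-Step Full Gradient Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

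\begin{document}
\maketitle

\begin{abstract}
LoRA-One initializes each low-rank adapter from the SVD of its layer's first gradient. Its guarantees concern a single layer, while in practice many layers are adapted together. We show that the principle fails at depth two. We construct a network and exponentially many rank-one shifts that all have the same population gradient. On these shifts, rank-one LoRA is trapped under both the standard and the spectral initialization. We then repair the principle at every fixed depth. The layer gradients are the diagonal blocks of a larger matrix, which pairs the error of every layer with the input of every layer. Whitening this matrix jointly reveals the shifts of all layers in closed form. From this initialization, plain LoRA gradient descent converges linearly to the exact shifts, using a number of samples linear in the width, which is optimal. The pre-trained weights are deterministic, and the shifts may be so large that the linearized network is inaccurate. We assume smooth activations, incoherent shifts and two non-degenerate covariance matrices. For multilayer perceptrons, we prove that non-degeneracy holds after a small Gaussian perturbation of arbitrary weights of bounded norm.
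\end{abstract}

\section{Introduction}

Fine-tuning adapts a pre-trained network to a new task by changing its weights. Low-Rank Adaptation (LoRA) \citep{hu} writes the change in layer $l$ as a product $A_lB_l$ of two thin matrices, and usually starts from
\begin{equation}\tag{LoRA-init}\label{eq:lora}
A_l\ \text{Gaussian},\qquad B_l=0 .
\end{equation}
\citet{one} studied LoRA when the downstream weights differ from the pre-trained ones by an unknown low-rank shift. For one linear layer, and for one ReLU layer with a small shift, they proved that the first negative gradient $G^\natural$ of full fine-tuning already locates the shift. Their algorithm, \emph{LoRA-One}, applies this to each layer of a deep model:
\begin{equation}\tag{Spectral-init}\label{eq:spec}
A_lB_l=\gamma\cdot\big(\text{truncated SVD of }G^\natural_l\big).
\end{equation}

Depth adds two effects that a single layer does not have. The gradient of one layer responds to the shifts of all the others. The shifts also multiply, because a later shift acts on features that an earlier one has changed. This leaves two questions.
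\begin{itemize}
\item \emph{Q1: What does the one-step gradient of a deep network reveal about the shifts of its layers?}
\item \emph{Q2: Can one pass over the data initialize all adapters so that LoRA provably recovers every shift?}
\end{itemize}

\subsection{Contributions}

Let $h(x)$ stack the inputs of all adapted layers of the pre-trained network $f$. Let $J(x)$ be the Jacobian of $f$ with respect to their stacked outputs. We study the \emph{stacked gradient} and two label-free matrices,
\begin{equation}\label{eq:objects}
\cG:=\E\big[J\T(y-f)\,h\T\big],\qquad \Gamma:=\E[J\T J],\qquad \Sigma:=\E[hh\T].
\end{equation}
The diagonal block $\cG_{ll}$ is the population version of $G^\natural_l$. Backpropagation also computes the factors of the off-diagonal blocks, but never multiplies them. Table~\ref{tab} lists our results.

\medskip\noindent\textbf{i) The gradient in depth, and the failure of layerwise initialization:}
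We prove that $\cG\approx\Gamma\Theta\Sigma$. The matrix $\Theta$ is block lower triangular. Its diagonal blocks are the shifts $\Delta_l$, and all products of shifts lie strictly below the diagonal. Each layer gradient thus mixes all the shifts, and the mixture can cancel. In a two-layer example, the population gradient is exactly independent of the direction of the shift. In the same example, rank-one LoRA started from \eqref{eq:lora} or \eqref{eq:spec} never removes more than half of the pre-trained model's loss.

\medskip\noindent\textbf{ii) Closed-form initialization and global convergence:}
The factorization can be inverted. We propose
\begin{equation}\tag{Stack-init}\label{eq:stack}
A_lB_l=\text{truncated SVD of }\big[\widehat\Gamma^{-1}\,\widehat\cG\,\widehat\Sigma^{-1}\big]_{ll},
\end{equation}
where hats denote sample estimates. For incoherent shifts of any fixed size, this is close to $\Delta_l$ in every layer. Gradient descent on the same sample then converges linearly to the exact shifts. The rate does not depend on the width, and the sample size is linear in it.

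\medskip\noindent\textbf{iii) The assumptions are generic:}
Random shift directions are incoherent, even when they are fully correlated across layers. For a multilayer perceptron (MLP) with a smooth non-affine activation, a small Gaussian perturbation of any bounded weights makes $\Gamma$ and $\Sigma$ well conditioned, uniformly in the width.

\begin{table}[h]
\centering\small
\caption{Main results.}\label{tab}
\begin{tabular}{llll}
\toprule
Model & Result & Initialization & Conclusion\\
\midrule
Deep & Theorem~\ref{thm:G} & -- & $\cG\approx\Gamma\Theta\Sigma$ with $\Theta_{ll}=\Delta_l$\\
Deep & Theorem~\ref{thm:init} & \eqref{eq:stack} & All shifts are estimated in one step\\
Deep & Theorem~\ref{thm:main} & \eqref{eq:stack} & Linear convergence to the exact shifts\\
Deep MLP & Theorem~\ref{thm:smooth} & -- & Non-degeneracy after perturbation\\
Two layers & Theorem~\ref{thm:fail} & \eqref{eq:lora}, \eqref{eq:spec} & Uninformative gradient, LoRA is trapped\\
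\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notations.}
For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_p$ the $\ell_p$ norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\F$ the Frobenius norm. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and $\hE$ for the sample average. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $K,\bar L,r$ of Section~\ref{sec:set}. They never depend on a width.

\subsection{Related Work}

\noindent\textbf{Gradient-based initialization:}
LoRA-GA \citep{ga} and LoRA-One \citep{one} use the SVD of each layer's gradient. The method closest to ours is CG-LoRA \citep{cg}, which first whitens the gradient by its layer's Kronecker factors; see also \citet{liu}. Its analysis treats one layer of a linearized model and assumes that the Gauss--Newton matrix is exactly a Kronecker product. The blocks of $\Gamma$ and $\Sigma$, including the cross-layer ones, come from K-FAC \citep{kfac}. So does the idea of estimating $\Gamma$ with random outputs. These methods precondition the ordinary gradient, so Theorem~\ref{thm:fail}(i) applies to them. The new ingredient in \eqref{eq:stack} is the off-diagonal part of $\cG$.

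\medskip\noindent\textbf{Theory of LoRA:}
Landscape results assume a linearized model \citep{jang} or restricted strong convexity \citep{kim,rip}. \citet{bottleneck} construct smooth losses whose regularized LoRA objective has a spurious minimum at the origin. Our example is a realizable network problem without regularization. Teacher--student analyses cover one adapted matrix: in a two-layer network \citep{dayi}, a single-index model \citep{nwe}, or a solvable attention model \citep{dur}. Our incoherence condition is related to the random sign vector of \citet{dayi} and to the small per-neuron shift of \citet{one}. \citet{che} recover the adapters of all layers of language models in experiments with chosen prompts, and prove a query lower bound. We know of no earlier proof that LoRA recovers the shifts of all layers of a deep nonlinear network.

\medskip\noindent\textbf{Techniques:}
Spectral initialization followed by a local regularity condition is standard in matrix sensing \citep{tu,ma}. Our network notation is that of implicit models \citep{elg}. Viewing a perturbation as a feedback loop is classical in robust control \citep{zdg}, and is also used for low-rank recurrent networks \citep{mo}. Applying Poincar\'e's inequality to derivatives follows \citet{chatterjee}, and perturbing a worst-case instance follows \citet{st}.

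\section{Problem Settings}\label{sec:set}

\subsection{Basic Assumptions}

We collect all pre-activations in a vector $z\in\R^{\nt}$, divided into $\bar L$ consecutive \emph{levels}. The activation $\varphi:\R^{\nt}\to\R^{\nt}$ acts on each level separately. The \textbf{known} pre-trained weights form one matrix $W$, which is strictly block lower triangular with respect to the levels.

There are $L$ adapted layers. Layer $l$ reads $d_l$ coordinates of one level and writes to $k_l$ coordinates of a later level. The read sets are pairwise disjoint, and so are the write sets. We order the layers by the level they read, and put $d=\sum_ld_l$ and $k=\sum_lk_l$. Let $H\in\R^{d\times\nt}$ be the restriction to the read sets, $E\in\R^{\nt\times k}$ the embedding of the write sets, and $O$ the restriction to the output coordinates. For $X=\diag(X_1,\dots,X_L)$ with $X_l\in\R^{k_l\times d_l}$, the adapted network is
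\begin{equation}\label{eq:net}
z_X=x+(W+EXH)\varphi(z_X),\qquad h_X=H\varphi(z_X),\qquad f_X=Oz_X .
\end{equation}
The vector $x$ holds the input in its first level and the biases in the others. We omit the subscript when $X=0$. An MLP with every weight matrix adapted is a special case, and so is a residual network.

\begin{assumption}[Pre-trained model]\label{as:net}
For some $K\ge1$ we have $\|W\|\le K$. The map $\varphi$ is $C^2$, with $\|\varphi'(z)\|\le K$ and
\[
\big|w\cdot\varphi''(z)[a,b]\big|\le K\,|b|\,\min\big\{|a|_\infty|w|,\ |a|\,|w|_\infty\big\}\qquad\text{for all }z,a,b,w .
\]
\end{assumption}
This covers entrywise activations with bounded first and second derivatives, such as tanh, GELU and SiLU. It also covers RMS normalization with a fixed positive regularizer. Indeed, on a level of size $n$ that map is $\sqrt n\,\psi(z/\sqrt n)$, where $\psi$ has bounded first and second derivatives.

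\begin{assumption}[Downstream shift]\label{as:shift}
The \textbf{unknown} shift $\Delta=\diag(\Delta_1,\dots,\Delta_L)\neq0$ has total rank at most $r$. Its nonzero singular values lie in $[1/K,K]$.
\end{assumption}

\begin{assumption}[Data]\label{as:data}
We observe $N$ independent pairs $(x_i,y_i)$ with $y=f_\Delta(x)$ and $x=g(\zeta)$. Here $\zeta$ is a standard Gaussian vector of any dimension, and $g$ is an unknown $K$-Lipschitz $C^1$ map.
\end{assumption}

The response of the pre-trained network to small perturbations is described by
\[
M:=(I-W\varphi'(z))^{-1},\qquad J:=OME,\qquad P:=H\varphi'(z)ME .
\]
These matrices depend on $x$. Adding a small vector $e\in\R^k$ to the outputs of the adapted layers moves $z$, $f$ and $h$ by $MEe$, $Je$ and $Pe$, to first order. With respect to the layers, $P$ is strictly block lower triangular. We write $\bar P:=\E P$.

\begin{assumption}[Non-degeneracy]\label{as:nd}
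The matrices in \eqref{eq:objects} satisfy $K^{-1}I\preceq\Sigma\preceq KI$ and $\Gamma\succeq K^{-1}I$.
\end{assumption}
This involves only the pre-trained network and unlabeled inputs. The lower bounds fail for a chain of linear layers, where the individual shifts are not identifiable. The upper bound amounts to $|\E h|=O(1)$, which holds for centered features.

Finally, we measure how strongly the shift involves individual neurons. Let $R:=W\T M\T O\T J$, and let $Z(\zeta):=z(g(\zeta))$. Put $\zeta_t:=t\zeta+\sqrt{1-t^2}\,\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Define the seminorms
\[
\mu(u):=\big\||MEu|_\infty+|Ru|_\infty\big\|_{L^4},\qquad
\nu(v):=\Big(\int_0^1\E\big|Z'(\zeta)\,\nabla_\zeta(v\cdot h)(\zeta_t)\big|_\infty^2\,dt\Big)^{1/2}.
\]
The \emph{coherence} $\mu$ is the maximum of $\mu(u)$ over unit vectors in the column space of $\Delta$. The coherence $\nu$ is the maximum of $\nu(v)$ over unit vectors in its row space. Small coherence means that the singular vectors stay spread over many neurons as they propagate through the pre-trained network.

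\subsection{Full Fine-tuning and LoRA}

The population and empirical losses are $\cL(X)=\frac12\E|f_X-y|^2$ and $\cL_N(X)=\frac12\hE|f_X-y|^2$. Their gradients are taken over block-diagonal $X$.

\medskip\noindent\textbf{Full fine-tuning:}
Let $\tilde y_i$ be independent standard Gaussian vectors in the output space, drawn by the algorithm. Set
\[
\widehat\cG=\hE[J\T(y-f)h\T],\qquad \widehat\Gamma=\hE[J\T\tilde y\tilde y\T J],\qquad \widehat\Sigma=\hE[hh\T],\qquad
\widehat\Theta=\widehat\Gamma^{-1}\widehat\cG\,\widehat\Sigma^{-1}.
\]
The one-step full gradient is $G_l^\natural=-\nabla_{X_l}\cL_N(0)=\widehat\cG_{ll}$.

\medskip\noindent\textbf{LoRA:}
We collect the adapters in block-diagonal matrices $A$ and $B$. From now on, their subscripts denote time. Gradient descent (GD) is
\begin{equation}\label{eq:gd}
A_{t+1}=A_t-\eta\,\nabla\cL_N(A_tB_t)B_t\T,\qquad B_{t+1}=B_t-\eta\,A_t\T\nabla\cL_N(A_tB_t).
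\end{equation}
In \eqref{eq:stack}, let $\widehat U_l\widehat S_l\widehat V_l\T$ be the part of the SVD of $\widehat\Theta_{ll}$ with singular values above $1/(2K)$. The $l$-th blocks of $A_0$ and $B_0$ are $\widehat U_l\widehat S_l^{1/2}$ and $\widehat S_l^{1/2}\widehat V_l\T$. The threshold selects the rank of each adapter.

\section{Analysis of LoRA under Deep Models}

\subsection{Structure of the Stacked Gradient}

\begin{theorem}\label{thm:G}
Under Assumptions~\ref{as:net}--\ref{as:nd}, let
\[
\Theta:=(I-\Delta\bar P)^{-1}\Delta=\Delta+\Delta\bar P\Delta+\Delta\bar P\Delta\bar P\Delta+\cdots .
\]
The sum is finite, $\Theta_{ll}=\Delta_l$ for every $l$, and
\[
\|\cG-\Gamma\Theta\Sigma\|\le C\mu .
\]
\end{theorem}

\noindent\textbf{Remark:}
This answers Q1. Up to an error $O(\mu)$, the population gradient of layer $l$ is $\sum_{i\ge j}\Gamma_{li}\Theta_{ij}\Sigma_{jl}$. Whitening within the layer corrects the term $\Gamma_{ll}\Delta_l\Sigma_{ll}$ and leaves all the others.

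\medskip\noindent\textbf{Proof sketch.}
An incoherent shift moves each neuron only slightly. The network therefore responds almost linearly to the injected vector $e=\Delta h_\Delta$, even when $|e|$ is not small. Along incoherent directions, $P$ and $J\T J$ concentrate around their means. This gives the feedback equation $e\approx\Delta(h+\bar Pe)$, whose solution is $e\approx\Theta h$. Hence $y-f\approx J\Theta h$. The linearized network would instead predict $J\Delta h$, and $\Theta-\Delta$ can be of order one. Appendix~\ref{app:G} gives the proof.

\subsection{Initialization and Global Convergence}

Write $\epsilon_N:=\mu+\sqrt{(d+k)/N}$.

\begin{theorem}\label{thm:init}
Under Assumptions~\ref{as:net}--\ref{as:nd}, let $N\ge C(d+k)$. With probability at least $1-Ce^{-(d+k)}$,
\[
\max_l\|\widehat\Theta_{ll}-\Delta_l\|\le C\epsilon_N .
\]
If also $\mu\le c$, then on this event \eqref{eq:stack} selects the rank of every $\Delta_l$ correctly, and $\|A_0B_0-\Delta\|_\F\le C\epsilon_N$.
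\end{theorem}

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions~\ref{as:net}--\ref{as:nd}, suppose that $\mu+\nu\le c$, $N\ge C(d+k)$ and $0<\eta\le c$. Run \eqref{eq:gd} from \eqref{eq:stack}, using the same sample for both. With probability at least $1-Ce^{-(d+k)}$, for all $t\ge0$,
\[
\|A_tB_t-\Delta\|_\F\le C(1-c\eta)^t\epsilon_N,\qquad \cL(A_tB_t)\le C(1-c\eta)^{2t}\epsilon_N^2 .
\]
\end{theorem}

\noindent\textbf{Remark:}
\emph{i)} The constant $K$ is arbitrary, so $\|\Delta\|$ may exceed $\|W\|$ by any fixed factor.

\emph{ii)} The sample size is optimal in the width. Take an MLP with inputs $\mathcal N(0,I_n)$ whose only shift is $\Delta_1=uv\T$, with independent uniform unit vectors $u,v$. Let $v_\perp$ be the component of $v$ orthogonal to the sampled inputs. Replacing $v_\perp$ by $-v_\perp$ changes no label. So every estimator has mean squared Frobenius error at least $\E|v_\perp|^2\ge1-N/n$. \citet{che} use the same span argument.

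\medskip\noindent\textbf{Proof sketch.}
We show that the loss has curvature bounded below along the tangent space of the low-rank matrices at $\Delta$. This is the only step that uses $\nu$. With $N\asymp d+k$, a small weight error can still have a large effect on a few samples. A truncation argument shows that these samples contribute little, uniformly over low-rank errors. The resulting regularity condition makes GD contract. Appendix~\ref{app:gd} gives the proof.

\subsection{Genericity of the Assumptions}

\begin{proposition}\label{prop:inc}
Fix a network and a map $g$ satisfying Assumptions~\ref{as:net} and~\ref{as:data}. Let $\Delta$ be random, of rank at most $r$. Suppose that each of its left and right singular vectors $w$ satisfies $\|a\cdot w\|_{\psi_2}\le\vartheta$ for every fixed unit vector $a$. Their joint law is arbitrary. Then $\mu+\nu\le C\vartheta\sqrt{\log\nt}$ with probability at least $1-1/\nt$.
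\end{proposition}

Now consider the MLP of width $n$ with centered features:
\begin{equation}\label{eq:mlp}
h_1\sim\mathcal N(0,I_n),\qquad h_{l+1}=\sigma(W_lh_l)-\E\sigma(W_lh_l)\quad(l<L),\qquad f=W_Lh_L .
\end{equation}
The expectations are over the input. They are computed for the pre-trained weights and then frozen as part of $\varphi$. All $L$ matrices are adapted.

\begin{theorem}\label{thm:smooth}
Let $\sigma\in C^2(\R)$ be non-affine, with $\sigma'$ and $\sigma''$ bounded. Fix $L$, $K_0$ and $\tau>0$. Let $W_l^0$ be arbitrary with $\|W_l^0\|\le K_0$, and put $W_l=W_l^0+\tau n^{-1/2}\Xi_l$, where all entries of the $\Xi_l$ are independent standard Gaussians. With probability at least $1-C\log n/\sqrt n$, the network \eqref{eq:mlp} satisfies Assumptions~\ref{as:net} and~\ref{as:nd}. Here $K$ and $C$ depend only on $\sigma,L,K_0,\tau$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:gen}. A uniform unit vector in $\R^n$ has $\vartheta=O(n^{-1/2})$. Combining them with Theorem~\ref{thm:main} gives a guarantee with no conditioning or coherence assumption.

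\begin{corollary}
In the setting of Theorem~\ref{thm:smooth}, let the shifts have bounded rank, with nonzero singular values in a fixed compact subset of $(0,\infty)$. Suppose that, given the weights, each singular vector of each $\Delta_l$ is marginally uniform on the sphere. With probability $1-O(\log n/\sqrt n)$, GD from \eqref{eq:stack} recovers all $L$ shifts to every accuracy $\varepsilon$, using $O(n)$ samples and $O(\log(1/\varepsilon))$ steps.
\end{corollary}

\section{Analysis of Layerwise Initialization}

The off-diagonal blocks of $\cG$ cannot be dispensed with.

\begin{theorem}\label{thm:fail}
There are a smooth odd activation $\sigma$ and absolute constants $K,C,c,\delta_0>0$ with the following property. For each $n\ge C$, there are scalars $a_n,b_n$ such that the network and shifts
\[
f_X(x)=(I+X_2)\,\sigma\big((I+X_1)x\big),\qquad \Delta=\diag(a_nuu\T,\,b_nuu\T),\qquad u\in\{\pm n^{-1/2}\}^n,
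\]
with $x\sim\mathcal N(0,I_n)$, satisfy Assumptions~\ref{as:net}--\ref{as:nd} and $\mu+\nu\le C/\sqrt n$. Moreover:
\begin{itemize}
\item[(i)] The population gradients $\cG_{11}$ and $\cG_{22}$ do not depend on $u$. They are multiples of the identity, of norm at most $C/\sqrt n$.
\item[(ii)] Fix $u$ and $N\ge Cn$. With probability at least $1-Ce^{-n}$, every gradient flow of $\cL_N(AB)$ with rank-one adapters and $\|A_0B_0\|_\F\le\delta_0$ satisfies
\[
\cL(A_tB_t)\ge\tfrac12\cL(0)\ge c\qquad\text{for all }t\ge0 .
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Remark:}
\emph{i)} Draw $u$ uniformly. Any subspace computed from the population gradient, the pre-trained weights and the input distribution is independent of $u$. If it has dimension $s$, the expected squared projection of $u$ onto it is $s/n$, the same as for a random guess.

\emph{ii)} Part (ii) covers \eqref{eq:lora} at every scale. By \eqref{eq:conc} below, $\|G_l^\natural\|\le C(n^{-1/2}+\sqrt{n/N})$ with high probability. So it also covers \eqref{eq:spec} with any fixed $\gamma$, once $n$ and $N/n$ are large. On the same instances, and with the same ranks, Theorem~\ref{thm:main} gives linear convergence from \eqref{eq:stack}.

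\medskip\noindent\textbf{Proof sketch.}
By symmetry, $\cG_{ll}=\alpha_lI+\beta_luu\T$. Theorem~\ref{thm:G} identifies the limit of $(\beta_1,\beta_2)$ as a quadratic map of the two shift sizes. This map has a simple nonzero root, which persists at finite width. At that root, the loss increases to second order along every pair of rank-one directions. This creates a barrier around the pre-trained weights. Appendix~\ref{app:fail} gives the proof.

\section{Algorithm and Discussions}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{LoRA-Stack, for all layers together}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Run a forward pass on each sample and stack the layer inputs into $h(x_i)$.
\item Backpropagate the residual $y_i-f(x_i)$ and a Gaussian vector $\tilde y_i$.
\item Form $\widehat\cG$, $\widehat\Gamma$, $\widehat\Sigma$ and $\widehat\Theta=\widehat\Gamma^{-1}\widehat\cG\,\widehat\Sigma^{-1}$.
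\item Initialize adapter $l$ from the thresholded SVD of $\widehat\Theta_{ll}$, and train with \eqref{eq:gd}.
\end{enumerate}
\end{minipage}}
\end{center}

Layerwise whitening takes the diagonal blocks first and inverts afterwards. LoRA-Stack reverses the order, which separates the layers and also removes the products of shifts. The price is linear algebra in dimension $Ln$, in place of $L$ problems in dimension $n$.

The results have several limits. The constants may grow exponentially with the depth. Labels are noiseless, and the activation is smooth, which excludes ReLU. The lower bound on $\Gamma$ requires an output dimension proportional to $k$. We verify Assumption~\ref{as:nd} for MLPs and not for attention. The trap in Theorem~\ref{thm:fail}(ii) concerns gradient flow at the true rank, and we make no claim about larger ranks. We report no experiments.

\section{Conclusion}

In a deep network, the one-step full gradient mixes the shifts of all layers and can lose their directions entirely. The same backward pass also determines the cross-layer blocks. With these, the shifts can be estimated in closed form, and LoRA then converges to them linearly from a sample of optimal order in the width.

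\appendix

\section{Proofs for the Stacked Gradient}\label{app:G}

The standard probabilistic tools are stated in Appendix~\ref{app:aux}. Let $\Delta=U\Lambda V\T$ be a compact SVD with block-diagonal $U$ and $V$, and write $W_X=W+EXH$ and $\Phi=J\T J$. The symbol $O(a)$ denotes a term of norm at most $Ca$ pointwise. The symbol $O_p(a)$ denotes a term whose norm is at most $Ca$ in $L^p$.

\subsection{Preliminaries}

Throughout, $X$ and $X'$ are block diagonal, with Frobenius norm at most $\sqrt rK+1$. Suppose that $z^1=x+W_X\varphi(z^1)$ and $z^2=x+W_X\varphi(z^2)+b$. Subtracting gives
\begin{equation}\label{eq:stab}
z^2-z^1=(I-W_X\bar\varphi)^{-1}b,\qquad \bar\varphi:=\int_0^1\varphi'\big(z^1+t(z^2-z^1)\big)\,dt .
\end{equation}
Since $(W_X\bar\varphi)^{\bar L}=0$, the inverse has norm at most $C$. For the same reason $M,J,P,R$ have norm at most $C$, and $z$ is $C$-Lipschitz in $\zeta$. A special case of \eqref{eq:stab} is
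\begin{equation}\label{eq:diff}
z_X-z_{X'}=(I-W_X\bar\varphi)^{-1}E(X-X')h_{X'} .
\end{equation}

A block $P_{lj}$ vanishes unless layer $l$ reads a strictly later level than layer $j$ reads. Hence $(\Delta P)^{\bar L}=(\Delta\bar P)^{\bar L}=0$. It follows that $\|\Theta\|\le C$ and that $\Theta-\Delta$ is strictly block lower triangular. Also $\Theta=UU\T\Theta VV\T$.

For a unit vector $p$, the function $p\cdot h$ is $C$-Lipschitz in $\zeta$, and its mean is at most $\sqrt K$ in absolute value. So $\|p\cdot h\|_{\psi_2}\le C$. Summing over an SVD gives $\||Yh|\|_{\psi_2}\le C\|Y\|_\F$ for every matrix $Y$ with $d$ columns. By \eqref{eq:diff}, $|Yh_X|\le|Yh|+C\|Y\||Xh|$. Therefore
\begin{equation}\label{eq:mom}
\big\||Yh_X|\big\|_{\psi_2}\le C\|Y\|_\F,\qquad\text{and}\qquad \hE|Yh_X|^2\le C\|Y\|_\F^2\ \text{ on }\ \mathcal E_0:=\{\|\widehat\Sigma\|\le2K\}.
\end{equation}
The second bound holds for all $X$ and $Y$ simultaneously.

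\subsection{Response of the Network to the Shift}

Let $e:=\Delta h_\Delta$. It lies in the column space of $U$, and $\||e|\|_{\psi_2}\le C$ by \eqref{eq:mom}. Let $\mu_x:=\sum_j|MEu_j|_\infty$, summed over the columns of $U$. Then $\|\mu_x\|_{L^4}\le r\mu$.

\begin{lemma}\label{lem:lin}
Pointwise in $x$,
\[
f_\Delta-f=Je+O(\mu_x|e|^2),\qquad h_\Delta-h=Pe+O(\mu_x|e|^2),\qquad |z_\Delta-z|_\infty\le C\mu_x(|e|+|e|^2).
\]
\end{lemma}
\begin{proof}
Put $w=MEe$. Then $|w|\le C|e|$, $|w|_\infty\le\mu_x|e|$, and $w=W\varphi'(z)w+Ee$. By Assumption~\ref{as:net}, the remainder $\rho=\varphi(z+w)-\varphi(z)-\varphi'(z)w$ satisfies $|\rho|\le K|w|_\infty|w|\le C\mu_x|e|^2$. We have
\[
z+w=(x+Ee)+W\varphi(z+w)-W\rho,\qquad z_\Delta=(x+Ee)+W\varphi(z_\Delta).
\]
By \eqref{eq:stab}, $|z_\Delta-z-w|\le C|\rho|$. This gives the first and third claims. It also gives $\varphi(z_\Delta)=\varphi(z)+\varphi'(z)w+O(|\rho|)$, which implies the second.
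\end{proof}

\begin{lemma}\label{lem:fluct}
Let $p\in\R^d$ and $q,q'\in\R^k$ be unit vectors. For all $u\in\R^k$ and $v,v'\in\R^d$,
\begin{align}
\|p\T(P-\bar P)u\|_{L^4}+\|q\T(\Phi-\Gamma)u\|_{L^4}&\le C\mu(u),\label{eq:fl1}\\
\big|\Cov\big(q\T\Phi q',\,(v\cdot h)(v'\cdot h)\big)\big|&\le C\big(\nu(v)|v'|+\nu(v')|v|\big).\label{eq:fl2}
\end{align}
\end{lemma}
\begin{proof}
Differentiate in $\zeta$ along a vector $w$, and write $\dot z=Z'(\zeta)w$, so that $|\dot z|\le C|w|$. Since $\dot M=MW\varphi''[\dot z,M\,\cdot\,]$,
\begin{align*}
p\T\dot Pu&=p\T H(I+\varphi'MW)\,\varphi''[\dot z,MEu],\\
q\T\dot\Phi q'&=(Rq)\cdot\varphi''[\dot z,MEq']+(Rq')\cdot\varphi''[\dot z,MEq].
\end{align*}
As $\varphi''$ is symmetric, Assumption~\ref{as:net} lets us place the $\ell_\infty$ norm on any one of the three vectors in each term. Take $q'=u$ and place it on $MEu$ or $Ru$. Both derivatives are then at most $C|w|(|MEu|_\infty+|Ru|_\infty)$. The $L^4$ Poincar\'e inequality gives \eqref{eq:fl1}.

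Placing it on $\dot z$ instead gives $|\nabla(q\T\Phi q')(\zeta)\cdot w|\le C|Z'(\zeta)w|_\infty$. Insert this in the covariance identity \eqref{eq:cov}, with
\[
w=\big[(v'\cdot h)\nabla(v\cdot h)+(v\cdot h)\nabla(v'\cdot h)\big](\zeta_t).
\]
Cauchy--Schwarz and $\Sigma\preceq KI$ give \eqref{eq:fl2}.
\end{proof}

\begin{lemma}\label{lem:loop}
For every unit vector $p$,
\[
f_\Delta-f=J\Theta h+O_2(\mu),\qquad p\cdot h_\Delta=p\cdot(I+\bar P\Theta)h+O_2(\mu).
\]
\end{lemma}
\begin{proof}
We have $p\T(P-\bar P)e=[p\T(P-\bar P)U]\,U\T e$. This is $O_2(\mu)$ by \eqref{eq:fl1} and H\"older's inequality. Lemma~\ref{lem:lin} thus gives
\begin{equation}\label{eq:hloop}
p\cdot h_\Delta=p\cdot(h+\bar Pe)+O_2(\mu).
\end{equation}
Applying this to the at most $r$ columns of $V$ yields $e=\Delta h+\Delta\bar Pe+O_2(\mu)$. Hence $e=\Theta h+O_2(\mu)$. Substitute this in Lemma~\ref{lem:lin} and in \eqref{eq:hloop}.
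\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
The claims about $\Theta$ were shown in the preliminaries. For unit vectors $p,q$, Lemma~\ref{lem:loop} gives
\[
q\T\cG p=\E\big[(q\T\Phi\Theta h)(p\cdot h)\big]+O(\mu)
=q\T\Gamma\Theta\Sigma p+\E\big[q\T(\Phi-\Gamma)U\,(U\T\Theta h)(p\cdot h)\big]+O(\mu).
\]
The last expectation is $O(\mu)$ by \eqref{eq:fl1}, \eqref{eq:mom} and H\"older's inequality.
\end{proof}

\subsection{Concentration and Initialization}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
By \eqref{eq:diff}, $|y-f|\le C|\Delta h|$. So all unit projections of $J\T(y-f)$, $J\T\tilde y$ and $h$ have sub-Gaussian norm at most $C$. By Lemma~\ref{aux:emp}, with probability at least $1-Ce^{-(d+k)}$,
\begin{equation}\label{eq:conc}
\|\widehat\cG-\cG\|+\|\widehat\Gamma-\Gamma\|+\|\widehat\Sigma-\Sigma\|\le C\sqrt{(d+k)/N}.
\end{equation}
For $N\ge C(d+k)$, this implies $\mathcal E_0$ and $\|\widehat\Gamma^{-1}\|,\|\widehat\Sigma^{-1}\|\le2K$. Theorem~\ref{thm:G} then gives $\epsilon:=\|\widehat\Theta-\Theta\|\le C\epsilon_N$. The same bound holds for each diagonal block.

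If $\mu$ is small and $N/(d+k)$ is large, then $\epsilon<1/(2K)$. By Weyl's inequality, exactly $\operatorname{rank}\Delta_l$ singular values of $\widehat\Theta_{ll}$ exceed $1/(2K)$, and the others are at most $\epsilon$. So $A_0B_0-\Delta$ has operator norm at most $2\epsilon$ and rank at most $2r$.
\end{proof}

\section{Proofs for Gradient Descent}\label{app:gd}

Let $J_X:=O(I-W_X\varphi'(z_X))^{-1}E$. For block-diagonal $Y$,
\begin{equation}\label{eq:grad}
\langle\nabla\cL_N(X),Y\rangle=\hE\big[(f_X-f_\Delta)\cdot J_XYh_X\big].
\end{equation}

\subsection{Curvature on the Tangent Space}

\begin{lemma}\label{lem:rsc}
Suppose $\mu+\nu\le c$. Every $Y$ with $(I-UU\T)Y(I-VV\T)=0$ satisfies $\E|J_\Delta Yh_\Delta|^2\ge c\|Y\|_\F^2$.
\end{lemma}
\begin{proof}
Normalize $\|Y\|_\F=1$. We have the identity
\[
(I-W_\Delta\varphi'(z))^{-1}E=(I-ME\Delta H\varphi'(z))^{-1}ME=ME(I-\Delta P)^{-1}.
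\]
Also $\|\varphi'(z_\Delta)-\varphi'(z)\|\le K|z_\Delta-z|_\infty$. The resolvent identity and Lemma~\ref{lem:lin} now give
\begin{equation}\label{eq:w}
J_\Delta Yh_\Delta=Jw+O_2(\mu),\qquad w:=(I-\Delta P)^{-1}Yh_\Delta .
\end{equation}

\emph{Part I: the size of $w$.}
The matrix $I+\bar P\Theta$ has the bounded inverse $I-\bar P\Delta$. By Lemma~\ref{lem:loop} and $\Sigma\succeq K^{-1}I$, we get $\E h_\Delta h_\Delta\T\succeq cI$ for small $\mu$. Since $|w|\ge c|Yh_\Delta|$ pointwise, $\E[w\T\Gamma w]\ge c_1$ for a constant $c_1>0$.

\emph{Part II: replacing $\Gamma$ by $\Phi$.}
The range of $(I-\Delta P)^{-1}-I$ lies in that of $U$. Hence
\[
w=U\alpha+Q\beta,\qquad \alpha:=U\T w,\quad \beta:=V\T h_\Delta,\quad Q:=(I-UU\T)YV .
\]
The matrix $Q$ is deterministic, has at most $r$ columns, and satisfies $\|Q\|_\F\le1$. Both $|\alpha|$ and $|\beta|$ have sub-Gaussian norm at most $C$. By \eqref{eq:fl1}, all terms of $\E[w\T(\Phi-\Gamma)w]$ that contain $U\alpha$ are $O(\mu)$.

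For the remaining term, let $q_i$ be the columns of $Q$ and $v_i$ the rows of $V\T(I+\bar P\Theta)$. The $v_i$ lie in the row space of $\Delta$ and have norm at most $C$. By Lemma~\ref{lem:loop}, $\beta_i=v_i\cdot h+O_2(\mu)$. Using $\|\Phi\|\le C$ and \eqref{eq:fl2},
\[
\E[\beta\T Q\T(\Phi-\Gamma)Q\beta]=\sum_{i,j}\Cov\big(q_i\T\Phi q_j,(v_i\cdot h)(v_j\cdot h)\big)+O(\mu)=O(\mu+\nu).
\]
Thus $\E|Jw|^2\ge c_1-C(\mu+\nu)$, and \eqref{eq:w} finishes the proof.
\end{proof}

\subsection{The Regularity Condition}

From here on, the $l$-th blocks of $A$ and $B$ have inner dimension $\operatorname{rank}\Delta_l$. Let $\operatorname{dist}(A,B)$ be the Frobenius distance from $(A,B)$ to the closed set of such pairs whose product is $\Delta$. Put $K_1:=\sqrt{2K}+1$.

\begin{lemma}\label{lem:eb}
Let $\|A\|,\|B\|\le K_1$, and suppose $Y=AB-\Delta$ has $\|Y\|_\F\le1/(2K)$. Then
\[
\operatorname{dist}(A,B)\le C\|Y\|_\F,\qquad \|(I-UU\T)Y(I-VV\T)\|_\F\le C\|Y\|_\F^2 .
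\]
\end{lemma}
\begin{proof}
The square matrices $U\T A$ and $BV$ have product $\Lambda+U\T YV$, whose least singular value is at least $1/(2K)$. So their inverses have norm at most $2KK_1$. The block-diagonal matrices $A_*=UU\T A$ and $B_*=(U\T A)^{-1}\Lambda V\T$ have product $\Delta$, and
\[
A-A_*=(I-UU\T)YV(BV)^{-1},\qquad B-B_*=(U\T A)^{-1}U\T Y .
\]
This proves the first claim. The matrix in the second claim equals $(A-A_*)(B-B_*)(I-VV\T)$.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $\mathcal Y$ be a set of $k\times d$ matrices of rank at most $2r$ and Frobenius norm at most $1$. Let $F_Y(x)$ be real functions with $\|F_Y\|_{\psi_2}\le C$. Suppose $Y\mapsto F_Y$ is $C$-Lipschitz from the Frobenius norm to $L^2$ and, on $\mathcal E_0$, to the empirical $L^2$ norm. For each $\delta\in(0,1)$ there is $C_\delta$ such that, if $N\ge C_\delta(d+k)$, then with probability at least $1-Ce^{-(d+k)}$,
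\[
\sup_{Y\in\mathcal Y}|\hE F_Y^2-\E F_Y^2|\le\delta .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{aux:emp}, $\mathcal Y$ has a $c\delta$-net of size $(C/\delta)^{C(d+k)}$. By Bernstein's inequality, the deviation at a net point exceeds $\delta/2$ with probability at most $2e^{-c\delta^2N}$. Take a union bound and intersect with $\mathcal E_0$, which holds by \eqref{eq:conc}. Moving to the nearest net point changes both $L^2$ norms by at most $Cc\delta$. For small $c$, this changes the deviation by at most $\delta/2$.
\end{proof}

\begin{lemma}\label{lem:reg}
Suppose $\mu+\nu\le c$ and $N\ge C(d+k)$. There is a constant $\epsilon_0>0$ such that the following holds with probability at least $1-Ce^{-(d+k)}$. Whenever $\|A\|,\|B\|\le K_1$ and $Y=AB-\Delta$ has $\|Y\|_\F\le\epsilon_0$,
\[
\langle\nabla\cL_N(AB),Y\rangle\ge c\|Y\|_\F^2,\qquad \|\nabla\cL_N(AB)\|_\F\le C\|Y\|_\F .
\]
\end{lemma}
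\begin{proof}
Put $X=AB$, $\epsilon=\|Y\|_\F$ and $a(x)=|Yh_\Delta|$. By \eqref{eq:diff}, $|z_X-z_\Delta|\le Ca$. On $\mathcal E_0$, the second claim follows from \eqref{eq:grad}, Cauchy--Schwarz and \eqref{eq:mom}.

The map $\varphi'$ is bounded and Lipschitz. So on the segment from $z_\Delta$ to $z_X$, it differs from $\varphi'(z_\Delta)$ by at most $C\min\{a,1\}$. Also $\|W_X-W_\Delta\|\le\epsilon$ and $|Y(h_X-h_\Delta)|\le C\epsilon a$. By \eqref{eq:diff} and the resolvent identity, both $f_X-f_\Delta$ and $J_XYh_X$ equal
\[
J_\Delta Yh_\Delta+O\big(a(\epsilon+\min\{a,1\})\big).
\]
For $s\ge1$, the two cases $a\le2s\epsilon$ and $a>2s\epsilon$ show that $a^2\min\{a,1\}\le2s\epsilon a^2+4(a-s\epsilon)_+^2$. Therefore
\[
\langle\nabla\cL_N(X),Y\rangle\ge\hE|J_\Delta Yh_\Delta|^2-Cs\epsilon^3-C\,\hE(a-s\epsilon)_+^2 .
\]
For small $\epsilon$, Lemmas~\ref{lem:rsc} and~\ref{lem:eb} give $\E|J_\Delta Yh_\Delta|^2\ge c_2\epsilon^2$ with a constant $c_2>0$. Also $\E(a-s\epsilon)_+^2\le\E a^4/(s\epsilon)^2\le C\epsilon^2/s^2$.

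Apply Lemma~\ref{lem:unif} to the functions $|J_\Delta Y'h_\Delta|$ and $(|Y'h_\Delta|-s)_+$. Its hypotheses follow from \eqref{eq:mom}. Evaluating at $Y'=Y/\epsilon$ gives
\[
\langle\nabla\cL_N(X),Y\rangle\ge\big(c_2-C(s\epsilon+s^{-2}+\delta)\big)\epsilon^2 .
\]
Choose $s$ large, and then $\delta$ and $\epsilon_0\le1/(2K)$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Theorem~\ref{thm:init} and Lemma~\ref{lem:reg}. Write $Y_t=A_tB_t-\Delta$ and $\delta_t=\operatorname{dist}(A_t,B_t)$. We have $\|A_0\|,\|B_0\|\le\sqrt{2K}$. By Lemma~\ref{lem:eb}, $\delta_0\le C\epsilon_N$, which we may take to be as small a constant as needed.

Suppose that $\|A_s\|,\|B_s\|\le K_1$ and $\delta_s\le(1-c\eta)^s\delta_0$ for all $s\le t$. Then $\|Y_s\|_\F\le C\delta_s\le\epsilon_0$. Let $(A_*,B_*)$ be a pair with product $\Delta$ nearest to $(A_t,B_t)$, and put $G_t=\nabla\cL_N(A_tB_t)$. We use the identity
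\[
(A_t-A_*)B_t+A_t(B_t-B_*)=Y_t+(A_t-A_*)(B_t-B_*).
\]
Expanding the squared distance from $(A_{t+1},B_{t+1})$ to $(A_*,B_*)$, and applying Lemmas~\ref{lem:eb} and~\ref{lem:reg},
\[
\delta_{t+1}^2\le\delta_t^2-2\eta\langle G_t,Y_t\rangle+\eta\|G_t\|_\F\,\delta_t^2+2\eta^2K_1^2\|G_t\|_\F^2
\le(1-c_3\eta+C\eta\delta_0+C\eta^2)\,\delta_t^2
\]
for a constant $c_3>0$. For small $\delta_0$ and $\eta$, this gives $\delta_{t+1}\le(1-c\eta)\delta_t$ with $c=c_3/4$.

The total movement of the factors up to time $t+1$ is at most $\sum_{s\le t}C\eta\delta_s\le C\delta_0\le1$. Hence $\|A_{t+1}\|,\|B_{t+1}\|\le K_1$, which completes the induction. Finally, $\|Y_t\|_\F\le C\delta_t$, and $\cL(A_tB_t)\le C\|Y_t\|_\F^2$ by \eqref{eq:diff} and \eqref{eq:mom}.
\end{proof}

\section{Proofs for Genericity}\label{app:gen}

\subsection{Random Shifts}

\begin{proof}[Proof of Proposition~\ref{prop:inc}]
Let $p=4+\log\nt$, and let $T$ be a fixed matrix with $\nt$ rows and norm at most $C$. For a singular vector $w$, summing over the rows gives $\E_w|Tw|_\infty^p\le\nt(C\vartheta\sqrt p)^p$. The seminorms $\mu(w)$ and $\nu(w)$ are built from $L^4$ and $L^2$ averages of $|Tw|_\infty$ over such matrices, which do not depend on $\Delta$. By Jensen's inequality and Fubini's theorem, their $L^p$ norms in $w$ are at most $C\vartheta\sqrt p$. Markov's inequality, a union bound over at most $2r$ singular vectors, and the triangle inequality finish the proof.
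\end{proof}

\subsection{Perturbed Networks}

We use two elementary facts about random vectors, regarding matrices as vectors with the Frobenius norm.
\begin{itemize}
\item[(F1)] If $\E bb\T\preceq\beta I$, then $\|\E[a\otimes b]\|_\F^2\le\beta\,\E|a|^2$. If $\E a=0$, it is enough that $\Cov(b)\preceq\beta I$. This is Cauchy--Schwarz for each coordinate of $a$.
\item[(F2)] A $C$-Lipschitz function $b$ of a standard Gaussian vector has $\Cov(b)\preceq C^2I$. If two such functions $b,b'$ have second-moment matrices at most $\beta I$, then $\Cov(b\otimes b')\preceq4C^2\beta I$. This is Poincar\'e's inequality, applied to $p\cdot b$ and to $b\T Yb'$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Constants depend on $\sigma,L,K_0,\tau$, and we may assume that $n$ is large. Let $P_l(x)\in\R^{n\times(l-1)n}$ be the derivative of $h_l$ with respect to the outputs of layers $1,\dots,l-1$. Put $\widetilde P_l=P_l-\E_xP_l$ and $h_{\le l}=(h_1,\dots,h_l)$. We prove by induction that, with the stated probability,
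\begin{equation}\label{eq:ind}
\max_{j<l}\|W_j\|\le C,\qquad cI\preceq\E_xh_{\le l}h_{\le l}\T\preceq CI,\qquad \E_x\widetilde P_l\T\widetilde P_l\succeq cI .
\end{equation}
The case $l=1$ is trivial. Condition on weights satisfying \eqref{eq:ind}, and drop the index from $W_l,W_l^0,\Xi_l,h_l,\widetilde P_l$. The norm $\|W\|$ has bounded moments, and is at most $C$ except with probability $2e^{-n}$. On that event, the next upper bound in \eqref{eq:ind} follows from (F2). We write $C_W$ for a quantity bounded by a fixed polynomial in $\|W\|$.

Let $z=Wh$. For fixed $x$ with $h\ne0$,
\[
z_i=a_i+s\xi_i,\qquad a:=W^0h,\quad s:=\tau|h|/\sqrt n,
\]
where the $\xi_i$ are independent standard Gaussians. We have $\E_x|h|^2\in[cn,Cn]$ and $\Var_x|h|\le C$. So, after adjusting constants, the event $\Omega=\{c\le s\le C\}$ has probability at least $1-C/n$. Let $\chi_i$ be the indicator of $\Omega\cap\{|a_i|\le C'\}$. For a large constant $C'$, Markov's inequality gives
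\begin{equation}\label{eq:chi}
\E_x\chi_i\ge\tfrac12\ \text{ for each }i,\qquad \textstyle\sum_i\chi_i\ge n/2\ \text{ on }\Omega .
\end{equation}

\medskip\noindent\emph{Part I: the features.}
Put $m_i=\E_\Xi\E_x\sigma'(z_i)$ and $b_i=\sigma'(z_i)-m_i$. Define
\[
\rho:=h_{l+1}-\diag(m)Wh,\qquad F:=(h_{\le l},\rho),\qquad Q:=\E_xFF\T .
\]
The vector $F$ is centered in $x$. When $\|W\|\le C$, it differs from $h_{\le l+1}$ by a bounded linear map with bounded inverse. So it suffices to show $Q\succeq cI$.

By (F1), both $\E_x\sigma(z_i)$ and $\E_x\sigma'(z_i)$ are $Cn^{-1/2}$-Lipschitz in the $i$-th row of $\Xi$. Hence $\Var_\Xi(\E_x\sigma(z_i))\le C/n$. By Gaussian concentration, $\epsilon:=\max_i|\E_xb_i|$ satisfies $\E_\Xi(n\epsilon^2)^2\le C\log^2n$.

We first bound $\E_\Xi Q$ from below. Let $\kappa_1(a,s)$ be the squared Gaussian $L^2$ distance from $\xi\mapsto\sigma(a+s\xi)$ to the affine functions. It is continuous and positive for $s>0$, and $\Var_\Xi\rho_i\ge\frac12\kappa_1(a_i,s)-C/n$. Let $\theta=(p',p)$ be a unit vector. Since $\rho_i$ depends only on row $i$ of $\Xi$, \eqref{eq:chi} gives
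\[
\theta\T(\E_\Xi Q)\theta\ge\sum_ip_i^2\,\E_x\Var_\Xi\rho_i\ge c|p|^2 .
\]
By \eqref{eq:ind} and (F2), the left side is also at least $c|p'|^2-C|p|^2$. A convex combination of the two bounds gives $\E_\Xi Q\succeq cI$.

Next we bound the fluctuations. Write $\partial_{ij}=\partial/\partial\Xi_{ij}$, and let $\mathbf e_i$ be the coordinate vector of $\rho_i$. As $F$ is centered,
\[
(\partial_{ij}Q)\theta=\tau n^{-1/2}\big(\E_x[b_ih_j(F\cdot\theta)]\,\mathbf e_i+p_i\,\E_x[b_ih_jF]\big),
\]
where $h_j$ now denotes a coordinate of $h$. By (F2), $\Cov(b\otimes h)\preceq C_W(1+n\epsilon^2)I$ and $\Cov(F\otimes h)\preceq C_WI$. Apply (F1), splitting $b_i$ into its centered part and its mean in the second line:
\begin{align*}
\|\E_x[(F\cdot\theta)\,b\otimes h]\|_\F^2&\le C_W(1+n\epsilon^2),\\
\|\E_x[b_i\,F\otimes h]\|_\F^2&\le C_W+2\epsilon^2\|\E_xFh\T\|_\F^2\le C_W(1+n\epsilon^2).
\end{align*}
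So $\sum_{i,j}|(\partial_{ij}Q)\theta|^2\le C_W(1+n\epsilon^2)/n$. By \eqref{eq:mp}, $\E_\Xi\|Q-\E_\Xi Q\|\le C\log n/\sqrt n$. Markov's inequality gives $Q\succeq cI$ with the stated probability.

\medskip\noindent\emph{Part II: the Jacobians.}
Let $D=\diag\sigma'(z)$. For a unit vector $\theta=(\bar q,q,\beta)\in\R^n\times\R^{(l-1)n}\times\R^n$, define matrices $T(x)$ and $S(x)$ by
\[
T\theta:=\bar q+W\widetilde Pq,\qquad S\theta:=DT\theta+\beta,\qquad\text{and put}\quad Q':=\E_xS\T S .
\]
We have $P_{l+1}(q,q_l)=DT\theta$ with $\bar q=q_l+W(\E_xP_l)q$. Centering this vector is one choice of $\beta$. So $Q'\succeq cI$ implies the last bound in \eqref{eq:ind} for $l+1$.

We again begin with $\E_\Xi Q'$. Fix $x\in\Omega$, and put $w=\widetilde Pq$ and $\alpha=\bar q+W^0w$. Decomposing $w$ along $h$ and its orthogonal complement gives
\[
(S\theta)_i=\sigma'(a_i+s\xi_i)(\alpha_i+\lambda\xi_i+\lambda'\xi_i')+\beta_i,\qquad \lambda^2+\lambda'^2=\tau^2|w|^2/n,
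\]
where $\xi_i'$ is a standard Gaussian independent of $\xi_i$. This function of $(\xi_i,\xi_i')$ vanishes identically only when $\alpha_i,\lambda,\lambda',\beta_i$ all vanish. Indeed, $\lambda'=0$ because $\sigma'\not\equiv0$. If $\lambda\ne0$, taking $\xi_i=-\alpha_i/\lambda$ gives $\beta_i=0$, and then $\sigma'\equiv0$. If $\lambda=0$ and $\alpha_i\ne0$, then $\sigma'$ is constant.

The corresponding $4\times4$ Gram matrix is therefore positive definite, and it is continuous in $(a_i,s)$. By compactness,
\[
\theta\T(\E_\Xi Q')\theta\ge c\sum_i\E_x\big[\chi_i(\alpha_i^2+|w|^2/n)\big].
\]
By \eqref{eq:chi}, \eqref{eq:ind} and $|w|\le C|q|$, the terms with $|w|^2$ contribute at least $c|q|^2$. The terms with $\alpha_i^2$ are nonnegative and contribute at least $c|\bar q|^2-C|q|^2$. Directly from the definition, the left side is also at least $\frac12|\beta|^2-C(|\bar q|^2+|q|^2)$. Combining the three bounds gives $\E_\Xi Q'\succeq cI$.

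For the fluctuations, let $S_i$, $T_i$ and $\Pi_j$ be the rows of $S$, of $T$ and of the map $\theta\mapsto\widetilde Pq$. Then
\[
(\partial_{ij}Q')\theta=\frac{\tau}{\sqrt n}\,\E_x\Big[h_j\sigma''(z_i)\big((S\theta)_iT_i+(T\theta)_iS_i\big)+\sigma'(z_i)(S\theta)_i\Pi_j+w_j\sigma'(z_i)S_i\Big].
\]
The matrices $\widetilde P,T,S,DS$ are sums of boundedly many products of constant matrices and diagonal matrices of activation derivatives. So they have operator norm at most $C_W$, and are $C_W$-Lipschitz from $x$ to the Frobenius norm. Sum the squared norms of the three expectations over $i,j$. By (F1) and (F2),
\begin{align*}
\sum_i\big\|\E_x\big[\sigma''(z_i)\big((S\theta)_iT_i+(T\theta)_iS_i\big)\otimes h\big]\big\|_\F^2&\le C_W\,\E_x\big(|S\theta|^2+|T\theta|^2\big),\\
\sum_i\big\|\E_x[\sigma'(z_i)(S\theta)_i\widetilde P]\big\|_\F^2&\le C_W\,\E_x|S\theta|^2,\\
\sum_j\big\|\E_x[w_jDS]\big\|_\F^2&\le C_W\,\E_x|w|^2 .
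\end{align*}
The second line uses that $\widetilde P$ is centered, and the third that $w$ is centered. Thus $\sum_{i,j}|(\partial_{ij}Q')\theta|^2\le C_W/n$. By \eqref{eq:mp} and Markov's inequality, $Q'\succeq cI$ with the stated probability. This completes the induction.

\medskip\noindent\emph{Part III: the output layer.}
For $l=L$, \eqref{eq:ind} gives the bounds on $\Sigma$. Repeat Part II for $W_L$, with $\sigma$ replaced by the identity and $\beta$ omitted. Then $J(q,q_L)=T\theta$ and $\E_\Xi\E_x|T\theta|^2\ge|\bar q|^2+\tau^2\E_x|w|^2\ge c$. The fluctuation bound is unchanged. Hence $\Gamma\succeq cI$.
\end{proof}

\section{Proofs for Layerwise Initialization}\label{app:fail}

We prove Theorem~\ref{thm:fail}. Take $\sigma(t)=t+\sin(\omega t)/\omega$, where $\omega$ is a large absolute constant fixed in Lemma~\ref{lem:quad}. For $\xi\sim\mathcal N(0,1)$, put
\[
m=\E\sigma'(\xi)=\E\xi\sigma(\xi),\qquad s_1=\E\sigma'(\xi)^2,\qquad s_2=\E\sigma(\xi)^2,\qquad \lambda=s_1s_2/m^4-1 .
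\]
Since $\sigma$ is not linear, Cauchy--Schwarz gives $\tau_l:=s_l-m^2>0$ for $l=1,2$, and so $\lambda>0$. As $\omega\to\infty$, the Riemann--Lebesgue lemma gives
\begin{equation}\label{eq:lim}
m,\ s_2,\ \E\xi\sigma(\xi)\sigma'(\xi)\to1,\qquad s_1,\ \E\xi^2\sigma'(\xi)^2\to\tfrac32,\qquad \lambda\to\tfrac12 .
\end{equation}
With $D=\diag\sigma'(x)$, we have $h=(x,\sigma(x))$, $J=[D\ \ I]$ and $P_{21}=D$. For $\Delta=\diag(auu\T,buu\T)$,
\[
\Gamma=\begin{bmatrix}s_1&m\\m&1\end{bmatrix}\otimes I,\qquad
\Sigma=\begin{bmatrix}1&m\\m&s_2\end{bmatrix}\otimes I,\qquad
\Theta=\begin{bmatrix}a&0\\mab&b\end{bmatrix}\otimes uu\T .
\]
Assumptions~\ref{as:net}--\ref{as:nd} thus hold uniformly in $n$, for $(a,b)$ in any compact set on which $ab\ne0$. All blocks of the matrices that define $\mu$ and $\nu$ are bounded and diagonal. Hence $\mu+\nu\le C/\sqrt n$.

\subsection{An Uninformative Gradient}

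\begin{proof}[Proof of Theorem~\ref{thm:fail}(i)]
When all entries of $u$ are positive, $\cG_{ll}$ commutes with every permutation matrix. So $\cG_{ll}=\alpha_lI+\beta_luu\T$, where $\alpha_l,\beta_l$ are continuous in $(a,b)$. As $\sigma$ is odd, changing signs in $u$ conjugates $\cG_{ll}$ by the same sign matrix. The formula therefore holds for every $u$, with the same $\alpha_l$ and $\beta_l$.

Write $\pi=a+b+ab$. Multiplying out $\Gamma\Theta\Sigma$ in Theorem~\ref{thm:G} gives, up to $O(n^{-1/2})$ in operator norm,
\begin{equation}\label{eq:blocks}
\cG_{11}\approx(\tau_1a+m^2\pi)uu\T,\qquad \cG_{22}\approx(\tau_2b+m^2\pi)uu\T,\qquad \cG_{21}\approx m\pi\,uu\T .
\end{equation}
Testing on $u^\perp$ and on $u$ shows that $\alpha_l=O(n^{-1/2})$ and
\[
(\beta_1,\beta_2)=\Psi(a,b)+O(n^{-1/2}),\qquad \Psi(a,b):=(\tau_1a+m^2\pi,\ \tau_2b+m^2\pi).
\]
Let $(a_*,b_*)=(-m^2\lambda/\tau_1,\,-m^2\lambda/\tau_2)$. Using $m^4\lambda=\tau_1\tau_2+m^2(\tau_1+\tau_2)$, we find that at this point $\pi=\lambda$, $\Psi=0$, and
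\[
\det\Psi'=\tau_1\tau_2+m^2\tau_1(1+a_*)+m^2\tau_2(1+b_*)=-m^4\lambda\ne0 .
\]
For large $n$, the continuous map $(a,b)\mapsto(a,b)-\Psi'(a_*,b_*)^{-1}(\beta_1,\beta_2)$ therefore sends a closed ball of radius $C/\sqrt n$ around $(a_*,b_*)$ into itself. Brouwer's theorem gives a point $(a_n,b_n)$ in this ball with $\beta_1=\beta_2=0$.
\end{proof}

\subsection{A Barrier around the Pre-trained Weights}

\begin{lemma}\label{lem:quad}
If $\omega$ is large enough, then for all $n\ge2$, all unit $u$, and all $X_1,X_2$ of rank at most one,
\[
\mathcal Q(X):=\E|DX_1x+X_2\sigma(x)|^2-2m^2\lambda\,u\T X_2X_1u\ \ge\ c\|X\|_\F^2 .
\]
\end{lemma}
\begin{proof}
Coordinate $i$ of $DX_1x+X_2\sigma(x)$ is $\sum_j[(X_1)_{ij}\sigma'(x_i)x_j+(X_2)_{ij}\sigma(x_j)]$. The $j$-th term is odd in $x_j$ and even in every other coordinate, so the terms are orthogonal. By \eqref{eq:lim}, the Gram matrix of $\sigma'(x_i)x_j$ and $\sigma(x_j)$ tends to $\left[\begin{smallmatrix}3/2&1\\1&1\end{smallmatrix}\right]$, both for $i=j$ and for $i\ne j$. Hence, uniformly in $n$,
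\[
\mathcal Q(X)=\tfrac32\|X_1\|_\F^2+\|X_2\|_\F^2+2\big(\langle X_1,X_2\rangle-\tfrac12u\T X_2X_1u\big)+o_\omega(1)\|X\|_\F^2 .
\]
Write $X_l=\|X_l\|_\F\,p_lq_l\T$ with unit vectors, and put $t=(u\cdot p_2)(u\cdot q_1)$. The bracket equals
\[
\|X_1\|_\F\|X_2\|_\F\ p_1\T\big(p_2q_1\T-\tfrac t2I\big)q_2 .
\]
Changing the signs of $p_2$ and $q_2$ if needed, we may assume $t\ge0$. Let $\varrho=p_2\cdot q_1$. The symmetric part of $p_2q_1\T$ has top eigenvalue $(1+\varrho)/2$, so $\varrho\ge2t-1$. On a plane containing $p_2$ and $q_1$, the norm of $p_2q_1\T-\frac t2I$ is
\[
\tfrac12\big(1+\sqrt{1-2t\varrho+t^2}\big)\le\tfrac12\big(1+\sqrt{1+2t-3t^2}\big)\le\tfrac12\big(1+\sqrt{4/3}\big)<1.1 .
\]
On the orthogonal complement of the plane, the norm is $t/2\le1/2$. Since $1.1^2<3/2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(ii)]
Take $(a,b)=(a_n,b_n)$, and write $w=y-\sigma(x)$ for the residual. Let $X_l=\|X_l\|_\F\,p_lq_l\T$ and $\|X\|_\F\le1$. Taylor's theorem gives
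\[
f_X-f=\big(DX_1x+X_2\sigma(x)\big)+X_2DX_1x+(I+X_2)\rho,\qquad |\rho|_1\le C|X_1x|^2 .
\]
We expand $\cL(X)-\cL(0)=\frac12\E|f_X-f|^2-\E[w\cdot(f_X-f)]$. The first term is $\frac12\E|DX_1x+X_2\sigma(x)|^2+O(\|X\|_\F^3)$. The second has three parts.

By part (i), $\E[w\cdot(DX_1x+X_2\sigma(x))]=\sum_l\alpha_l\operatorname{tr}X_l=O(n^{-1/2})$.

Both blocks of $e=\Delta h_\Delta$ are multiples of $u$, so $|w|_\infty\le Cn^{-1/2}|e|$. Also $|w|\le C|e|$. Hence $\E[w\cdot(I+X_2)\rho]=O(n^{-1/2}+\|X\|_\F^3)$.

For the last part, \eqref{eq:blocks} and $\pi=\lambda+O(n^{-1/2})$ give
\[
\E[w\cdot X_2(mI)X_1x]=m\langle\cG_{21},X_2X_1\rangle=m^2\lambda\,u\T X_2X_1u+O(n^{-1/2}).
\]
Replacing $mI$ by $D$ adds a bounded multiple of $\E[(w\cdot p_2)\,(q_2\T(D-mI)p_1)\,(q_1\cdot x)]$. We claim that this is $O(n^{-1/2})$. By Lemma~\ref{lem:loop} and $p_2\T(D-mI)u=O_4(n^{-1/2})$,
\[
w\cdot p_2=(u\cdot p_2)\sum_ju_j\big(m(a+ab)x_j+b\sigma(x_j)\big)+O_2(n^{-1/2}).
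\]
After this substitution, each of the three factors is a sum of centered functions of single coordinates. Only terms with three equal indices have nonzero mean. Their total is at most $C|u|_\infty\sum_i|(q_2)_i(p_1)_i|\le C/\sqrt n$, which proves the claim.

Collecting terms and applying Lemma~\ref{lem:quad},
\[
\cL(X)-\cL(0)=\tfrac12\mathcal Q(X)+O(\|X\|_\F^3+n^{-1/2})\ge c\|X\|_\F^2-C\|X\|_\F^3-Cn^{-1/2}.
\]
We also have $|\cL(X)-\cL(0)|\le C\|X\|_\F$ and $\cL(0)\ge\frac12\|\cG_{21}\|^2\ge c$. So there are constants $0<\delta_0<\delta<1$ and $\kappa>0$ such that, for large $n$ and blocks of rank at most one,
\[
\begin{aligned}
\cL(X)&\ge\tfrac12\cL(0)&&\text{if }\|X\|_\F\le\delta,\\
\cL(X)&\ge\cL(0)+4\kappa&&\text{if }\|X\|_\F=\delta,\\
\cL(X)&\le\cL(0)+\kappa&&\text{if }\|X\|_\F\le\delta_0 .
\end{aligned}
\]
Apply Lemma~\ref{lem:unif} to $F_X=|f_X-f_\Delta|$. Its hypotheses follow from \eqref{eq:diff} and \eqref{eq:mom}. For $N\ge Cn$, it gives $|\cL_N-\cL|\le\kappa$ at all these $X$, with the stated probability.

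A gradient flow with $\|A_0B_0\|_\F\le\delta_0$ starts with $\cL_N\le\cL(0)+2\kappa$. It is continuous and never increases $\cL_N$. On the sphere $\|X\|_\F=\delta$ we have $\cL_N\ge\cL(0)+3\kappa$, so $A_tB_t$ never reaches that sphere. Hence $\cL(A_tB_t)\ge\frac12\cL(0)$ for all $t$.
\end{proof}

\section{Auxiliary Results for Proofs}\label{app:aux}

\begin{lemma}[Gaussian inequalities]
Let $\zeta$ be a standard Gaussian vector. The functions below are $C^1$, with derivatives of at most polynomial growth, and $C$ is an absolute constant.
\begin{itemize}
\item[(a)] \emph{\citep{pisier,ver}} For real $F$, we have $\Var F\le\E|\nabla F|^2$ and $\|F-\E F\|_{L^4}\le C\||\nabla F|\|_{L^4}$. Every $\beta$-Lipschitz function, smooth or not, satisfies $\|F-\E F\|_{\psi_2}\le C\beta$.
\item[(b)] \emph{\citep{hp}} For real $F_1,F_2$,
\begin{equation}\label{eq:cov}
\Cov(F_1,F_2)=\int_0^1\E\big[\nabla F_1(\zeta)\cdot\nabla F_2(\zeta_t)\big]\,dt .
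\end{equation}
\item[(c)] If $Q(\zeta)$ is a symmetric $s\times s$ matrix, then
\begin{equation}\label{eq:mp}
\E\|Q-\E Q\|\le C\sqrt{\log(2s)}\,\Big(\E\sup_{|\theta|=1}\sum_i|(\partial_iQ)\theta|^2\Big)^{1/2}.
\end{equation}
\end{itemize}
\end{lemma}
Part (c) combines two published bounds. \citet{pisier} gives $\E\|Q-\E Q\|\le C\,\E\|\sum_i\zeta_i'\,\partial_iQ(\zeta)\|$. For fixed symmetric $Q_i$, \citet[Chapter 4]{tropp} gives $\E\|\sum_i\zeta_i'Q_i\|\le\sqrt{2\log(2s)}\,\|\sum_iQ_i^2\|^{1/2}$.

\begin{lemma}[Sample moments and nets]\label{aux:emp}
\leavevmode
\begin{itemize}
\item[(a)] Let $a,b$ be possibly dependent random vectors of dimension at most $s$, whose unit projections have sub-Gaussian norm at most $\beta$. For $N\ge s$ independent copies, $\|\hE ab\T-\E ab\T\|\le C\beta^2\sqrt{s/N}$ with probability at least $1-2e^{-s}$. This is Bernstein's inequality on $1/4$-nets of the two spheres \emph{\citep[Sections 2.8 and 4.4]{ver}}.
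\item[(b)] \emph{\citep[Lemma 3.1]{cp}} For $\delta\in(0,1)$, the $k\times d$ matrices of rank at most $s$ and unit Frobenius norm have a $\delta$-net of size at most $(9/\delta)^{(k+d+1)s}$.
\end{itemize}
\end{lemma}

\end{document}
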